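# A Discrete Filled Function with a Guaranteed Descent Path, Asymptotically Shortest for Binary Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a discrete filled function on which one unit-step steepest descent from the current local minimizer either ends at a better local minimizer or proves global optimality. The objective is arbitrary, no parameter is tuned to it, and each evaluation uses at most one new objective value. For every $\varepsilon>0$, the construction applies on any box $\Omega\subset\mathbb Z^n$ that contains the feasible set and has at least $\kappa(\varepsilon)$ binary coordinates. The descent may pass through infeasible points, and it finds a better point, if one exists, within $(1+\varepsilon)|\Omega|/n$ steps. On $\{0,1\}^n$ this is asymptotically optimal, including the constant, among filled functions that depend pointwise on the objective. Every bounded integer problem is covered after a constant number of dummy binary variables is added. The proof shows that the shortest dominating induced path of the $n$-cube has $(1+o(1))2^n/n$ vertices.

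**Keywords:** discrete global optimization, nonlinear integer programming, discrete filled function, steepest descent, dominating induced path

## 1. Introduction

A local search for a nonlinear integer program stops at the first local minimizer it meets. Filled function methods try to leave such a point $x^*$ by applying the same kind of search to an auxiliary function. They originate in the work of Ge [7] on continuous problems and were applied to integer programs by Zhu [20].

Ng, Zhang, Li and Tian [15] formalized the notion of a discrete filled function and studied
$$f(x^*)-\min[f(x^*),f(x)]-\rho\|x-x^*\|^2+\mu\{\max[0,f(x)-f(x^*)]\}^2 .$$
For suitable $\mu$ and $\rho$, their Theorem 8 provides a path on which this function is minimized in a lower basin. Their Theorem 10 places its interior local minimizers in lower basins. Later work introduced other auxiliary functions [14, 18], treated constraints [19], matched the minimizers of the filled function with better minimizers of $f$ [12], and allowed other local solvers [5]; see also the review [17].

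These results describe where the minimizers of the auxiliary function lie. To our knowledge, none guarantees that the descent actually performed finds a better point. The method of [15] misses almost every possible location of a single better point in $\{0,1\}^n$ (Example 1).

The purpose of this paper is to supply that guarantee and to determine its cost. Suppose that the feasible set lies in a box $\Omega\subset\mathbb Z^n$ with at least $\kappa(\varepsilon)$ binary coordinates. We define a filled function on $\Omega$ with the following properties.

- Its local minimizers are the better local minimizers of $f$ and at most one other point. One exception is unavoidable.
- If $x^*$ is not a global minimizer, unit-step steepest descent from $x^*$ reaches a better point within $(1+\varepsilon)|\Omega|/n$ steps.
- For fixed $\varepsilon$, an evaluation takes one feasibility test, at most one objective value, and time polynomial in the diameter of $\Omega$.

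On $\{0,1\}^n$, every filled function that depends pointwise on $f$ and has this guarantee needs $2^n/(n+1)$ steps in the worst case. Boxes without enough binary coordinates are handled with dummy variables, and the step bound then remains optimal up to an absolute factor.

The main difficulty is combinatorial. A steepest descent trajectory has no chords, yet it must pass within distance one of every point. Kabatyanskii and Panchenko [10] found dominating sets of size $(1+o(1))2^n/n$ in the $n$-cube. The same size is attained by dominating paths, due to Blass, Honkala, Karpovsky and Litsyn [2], and by connected dominating sets, see Griggs [9]. Those constructions allow chords. We attain this size with an induced path whose order can be computed locally.

Several known ideas enter the proof. Threading an induced path along a colored Gray code comes from the snake-in-the-box constructions of Evdokimov [6], Abbott and Katchalski [1], and Wojciechowski [16]. Ranking the points of a special path to steer local search appears in [4, 11]. We also use the syndrome method for covering codes [3] and the standard device of joining cycles along a spanning tree [13].

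Section 2 contains the definitions. Section 3 constructs the path. Section 4 introduces the filled function and proves its properties and the lower bounds. Section 5 gives a solution algorithm, and Section 6 concludes.

## 2. Preliminaries

We study the problem
$$(P)\qquad \min_{x\in X}f(x),$$
where $f:X\to\mathbb R$ is arbitrary. Fix $\varepsilon>0$.

**Assumption 1.** $X$ is a nonempty subset of a box $\Omega=\prod_{i=1}^n\{0,\dots,m_i-1\}$ with all $m_i\ge2$.

**Assumption 2.** At least $\kappa(\varepsilon)$ coordinates are binary, that is, have $m_i=2$. The constant $\kappa(\varepsilon)$ is chosen in Section 3.1.

No connectedness of $X$ is required. Assumption 2 can always be met by adding dummy variables (Corollary 11).

**Definition 1.** Distances are measured in the $\ell_1$ norm, and $\Delta=\sum_i(m_i-1)$ is the diameter of $\Omega$. Points at distance one are *adjacent*, or *neighbors*. The set $N(x)$ consists of $x$ and its neighbors in $\Omega$. A point $x\in X$ is a *local minimizer* of $f$ if $f(x)\le f(y)$ for all $y\in X\cap N(x)$.

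A box is a bipartite graph in which two distinct points have at most two common neighbors. Flipping a binary coordinate is an automorphism.

**Definition 2.** A set is *independent* if no two of its points are adjacent, and *dominating* if it meets every $N(x)$. A path is *induced* if only its consecutive points are adjacent.

**Algorithm 1** (Unit-step steepest descent)

1. If no neighbor of the current point has a smaller value, stop.
2. Move to a neighbor of least value, breaking ties by a fixed order of the directions, and go to Step 1.

Let $x^*$ be a local minimizer of $f$, and put
$$S=\{x\in X:f(x)<f(x^*)\}.$$
The definition in [15] imposes three conditions on a filled function $F$. Condition (D1) is stated below. Condition (D2) excludes local minimizers of $F$ from the current and higher basins. Condition (D3) asks, for each lower basin, for some path on which $F$ is minimized in that basin.

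Condition (D2) needs an exception, since a function on a finite set has a minimizer even when $x^*$ is the unique global minimizer of $f$. We allow one exception, and we replace (D3) by a condition on the trajectory itself.

**Definition 3.** A function $F:\Omega\to\mathbb R$ is a *complete discrete filled function* of $f$ at $x^*$ if:

- (D1) $x^*$ is a strict local maximizer of $F$;
- (D2′) every local minimizer of $f$ in $S$ is a local minimizer of $F$, and $F$ has at most one other local minimizer;
- (D3′) if $S\neq\emptyset$, Algorithm 1 applied to $F$ from $x^*$ stops at a local minimizer of $f$ in $S$.

We use three published facts.

- **(F1)** [10]; see also [9, Theorem 6.1]. The smallest dominating set of $\{0,1\}^b$ has size $(1+o(1))2^b/b$ as $b\to\infty$.
- **(F2)** [8]. The cube $\{0,1\}^k$ has a cyclic Gray code in which no coordinate changes twice within any $k-3\log_2k$ consecutive words.
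- **(F3)** [3]. If $h+1\geq4$ is a power of two, the Hamming code is an independent dominating set of $\{0,1\}^h$ of size $2^h/(h+1)$.

## 3. A short dominating induced path

Fix any $x^*\in\Omega$. We write $\Omega=G\times W\times Y$, where $W$ is a 3-cube and $G$ contains almost all the coordinates. Each point of a sparse subset of $G$ produces a long induced cycle that runs through all of $Y$. Together these cycles dominate $\Omega$. We then join them into one path, at places where some points are dominated three times.

### 3.1. Constants and coordinates

Choose $\delta\in(0,1)$ such that
$$(1+\delta)(1+2\delta)(1+9\delta)\le(1+\varepsilon)(1-\delta)^2. \tag{1}$$
Then fix the following objects, which depend only on $\varepsilon$:

- a power of two $\ell\ge\max\{16,1/\delta\}$, and an integer $k$ with $k-3\log_2k\ge\ell$;
- a finite vector space $A_0$ over $\mathbb F_2$ and a subset $\Theta\subset A_0$, with $|\Theta|=4\cdot2^k/\ell+12$ and $|A_0|>3|\Theta|$;
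- an integer $b_0\ge1/\delta$ such that, for all $b\ge b_0$, the $b$-cube has a dominating set of size at most $(1+\delta)2^b/(b+1)$;
- an integer $h$ such that $h+1$ is a power of two and $h+1\ge4(b_0+1)/\delta$.

We take $\kappa(\varepsilon)$ sufficiently large in terms of these constants. Since $n\ge\kappa(\varepsilon)$, we may use any inequality that holds for all large $n$.

Use three binary coordinates to form $W$ and $k$ others to form $Y_0$. Reserve $4(|A_0|(h+1)-1)$ further binary coordinates, called *special*. From the rest, take coordinates one at a time until their product $Y_1$ has at least $n^9$ points. This uses at most $9\log_2n+1$ coordinates, and $|Y_1|\le n^9(\Delta+1)$.

The remaining $n'\ge(1-\delta)n$ coordinates are called *ordinary*. Let $G$ be the product of the special and ordinary coordinates. Put $Y=Y_0\times Y_1$ and $L=|Y|$.

Let $K=\{0,1,2,3\}$, with bitwise addition modulo two, and define
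$$\psi:W\to K,\qquad\psi(w)=w_1\cdot1+w_2\cdot2+w_3\cdot3 .$$
Each fiber of $\psi$ is an antipodal pair. Every point of $W$ has exactly one neighbor in each of the other three fibers.

### 3.2. A colored Hamiltonian path of $Y$

By (F2), $Y_0$ has a Hamiltonian path $T_0$ that splits into $2^k/\ell$ consecutive induced paths of $\ell$ points. We call these paths, and their copies in $Y$, *windows*.

Number the coordinates of $Y_1$ as $1,2,\dots$. Form $T_j$ by running through $T_{j-1}$ once for each successive value of coordinate $j$, alternately forward and backward. The last of these paths is a Hamiltonian path $T=(y_1,\dots,y_L)$ of $Y$.

**Lemma 1.** *The edges of $T$ can be colored with $\Theta$ so that the following holds.*

$(*)$ *If two adjacent points $y,y'\in Y$ are each incident with an edge of color $\beta$, then $yy'$ is an edge of $T$ of color $\beta$.*

**Proof:** An edge inside a copy of $T_0$ lies in a window or joins two windows. Color it by the index in $T_0$ of that window or joining edge, together with the parity of the coordinate sum in $Y_1$. This uses at most $4\cdot2^k/\ell$ colors. They satisfy $(*)$, because windows are induced and distinct copies of equal parity are nonadjacent.

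Say that an edge has *level* $j$ if it changes coordinate $j$ of $Y_1$. Two edges *touch* if they have equal or adjacent endpoints. It suffices to color the edges of levels $j\ge1$ with 12 new colors so that touching edges receive different colors.

For an edge $\{y,y+e_j\}$ of level $j$, take coordinate $j$ of $y$ plus twice the sum of all its other coordinates, modulo 4. The lower endpoints of two touching edges of level $j$ differ by $\pm e_j$, $\pm2e_j$, $\pm e$ or $\pm e\pm e_j$, where $e$ is another unit vector. Their residues therefore differ.

Next, call a copy of $T_j$ in $T$ a *block*. Whether a point is an end of its block does not depend on the coordinates after $j$. The endpoints of an edge of level $j$ are not ends of their block, whereas the endpoints of every edge of higher level are. Hence a higher edge that touches an edge of level $j$ contains an end of the same block. There are at most two such higher edges.

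Working from the highest level downward, give each edge a number in $\{1,2,3\}$ different from those of the higher edges it touches. The residue and this number form the required color. □

Let $q$ be the least prime above $n$, so that $q\le2n$. A *type* is a triple
$$(\sigma,d,\beta)\in\mathbb F_q^8\times K\times(A_0\setminus\Theta).$$

Consider the copies of the first window of $T_0$ whose $Y_1$-component has the same parity as that of $x^*$. They are pairwise nonadjacent, and there are at least $\lfloor n^9/2\rfloor>4|A_0|q^8$ of them. The one with the same $Y_1$-component as $x^*$ is the *root site*. Give it $d=0$ and some $\beta\in A_0\setminus\Theta$. Assign to each type a different one of the remaining copies, called the *site* of that type.

Recolor the edges of every site with its $\beta$. Property $(*)$ still holds, since the sites are pairwise nonadjacent induced paths. From now on, $\beta_t$ denotes the color of $y_ty_{t+1}$.

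We write the points of a site as $y_{\tau-1},y_\tau,\dots,y_{\tau+\ell-2}$. After flipping coordinates of $W$ and $Y_0$, we may assume that
$$x^*=(v^*,000,y_{\tau+2}),\quad\text{where $\tau$ belongs to the root site.} \tag{2}$$

### 3.3. A sparse subset of $G$

Choose a vector space $A\supset A_0$ over $\mathbb F_2$ with $b_0+1\le n'/(8|A|)<2(b_0+1)$, and put $b+1=\lfloor n'/(8|A|)\rfloor$. Then $|A|\ge2|A_0|$ and
$$(1-\delta)^2n\le8|A|(b+1)\le n'. \tag{3}$$

Let $\Gamma\subset\mathbb F_2^b$ be a smallest dominating set. Let $E,H\subset\mathbb F_2^h$ be the set of even-weight words and the Hamming code. In $V=\mathbb F_2^b\times\mathbb F_2^h$ define
$$\Lambda=(\Gamma\times E)\cup\big((\mathbb F_2^b\setminus\Gamma)\times H\big),$$
$$V_0=\{0\}\times\{e_1,\dots,e_h\},\qquad V_1=\{0,e_1,\dots,e_b\}\times\{0,e_1\}.$$
Both $E$ and $H$ are independent and dominating, and $(\Gamma\times E)+V_1=V$. Therefore
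$$\Lambda+V_0=V\setminus\Lambda,\qquad\Lambda+V_1=V. \tag{4}$$
The choice of $b_0$ and $h$ gives
$$\frac{|\Lambda|}{|V|}\le\frac{1+\delta}{2(b+1)}+\frac1{h+1}\le\frac{1+2\delta}{2(b+1)}. \tag{5}$$

Give each coordinate $i$ of $G$ a label $\lambda_i$ in $\mathcal G=A\times V\times K$.

- The special coordinates receive, once each, the labels $(a,\gamma,c)\in A_0\times(V_0\cup\{0\})\times K$ with $(a,\gamma)\ne(0,0)$.
- The ordinary coordinates receive the labels in $(A\setminus A_0)\times V_1\times K$, each at least once. This is possible by (3).

For $\beta\in A_0\setminus\{0\}$, let $s_\beta$ flip the coordinate labeled $(\beta,0,0)$, and let $s_0$ be the identity. Define automorphisms of $G$ by
$$g_1=s_{\beta_1},\qquad g_t=s_{\beta_{t-1}+\beta_t}\,g_{t-1}\quad(1<t<L),\qquad g_L=g_{L-1}.$$
With $\tau$ as in (2), put $u^*=g_\tau^{-1}v^*$. Fix $\gamma_0\in\Lambda$ and set
$$\varphi(v)=(\alpha(v),\gamma(v),c(v))=(0,\gamma_0,1)+\sum_i(v_i-u_i^*)\lambda_i .$$
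A step in coordinate $i$, in either direction, adds $\lambda_i$ to $\varphi$. We call $c(v)$ the *class* of $v$. For $\beta\in A_0$, let
$$I_\beta=\{v\in G:\alpha(v)=\beta,\ \gamma(v)\in\Lambda\}.$$
The elements of $I=I_0$ are called *tokens*. In particular, $u^*$ is a token of class 1. The map $g_t$ adds $\beta_t$ to $\alpha$ and preserves $\gamma$ and $c$, so $g_tI=I_{\beta_t}$.

**Lemma 2.**

1. *Each $I_\beta$ is independent. If $v\in I_\beta$ and $v'\in I_{\beta'}$ are adjacent and have the same class, then $v'=s_{\beta+\beta'}v$.*
2. *Every point of $G\setminus I$ is adjacent to a token of each of the four classes.*
3. $\displaystyle\frac{|I|}{4|G|}\le\frac{(1+\delta)(1+2\delta)}{(1-\delta)^2\,n}.$

**Proof:** (1) A step from $I_\beta$ to $I_{\beta'}$ has a label whose first component lies in $A_0$, so its coordinate is special. By (4), the second component is not in $V_0$, so it is zero. Hence $\beta\ne\beta'$. If the classes agree, the label is $(\beta+\beta',0,0)$.

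(2) Let $v\notin I$. By (4), there is $\gamma'$ with $\gamma(v)+\gamma'\in\Lambda$, where we take $\gamma'\in V_1$ if $\alpha(v)\notin A_0$ and $\gamma'\in V_0\cup\{0\}$ otherwise. Since $v\notin I$, we have $(\alpha(v),\gamma')\ne(0,0)$. Thus all four labels $(\alpha(v),\gamma',c)$, $c\in K$, occur. Steps in the corresponding coordinates reach tokens of all four classes.

(3) Let $v$ be uniform on $G$, and let $\chi$ be a nontrivial character of $\mathcal G$. Then
$$|\mathbb E\,\chi(\varphi(v))|=\prod_{i:\,\chi(\lambda_i)=-1}|\mathbb E(-1)^{v_i}|.$$
Every factor is at most $1/3$, and the factor of a binary coordinate is zero. So the product vanishes unless $\chi$ is trivial on the special labels, which generate $A_0\times(\{0\}\times\mathbb F_2^h)\times K$.

Suppose that $\chi$ is trivial on this subgroup. If it is nontrivial on $A$, it equals $-1$ on $|A|/2$ ordinary labels $(a,0,0)$. Otherwise, for some $j$, it equals $-1$ on all the labels $(a,(e_j,0),0)$ with $a\notin A_0$. In both cases the product is at most $3^{-|A|/2}$.

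Now $|A|\to\infty$ with $n$, while $|V|$ stays bounded. By Fourier inversion, every value of $\varphi$ has probability at most
$$|\mathcal G|^{-1}+3^{-|A|/2}\le(1+\delta)/|\mathcal G|.$$
Hence $|I|/|G|\le(1+\delta)|\Lambda|/(|A||V|)$. Apply (5) and (3). □

Number the coordinates of $G$ from 1, and define
$$\sigma(v)=\Big(\sum_i i^jv_i\bmod q\Big)_{j=0}^7\in\mathbb F_q^8.$$

**Lemma 3.** *Distinct points of $G$ with the same value of $\sigma$ are at distance at least 9.*

**Proof:** Otherwise their difference has at most eight nonzero entries, each of absolute value at most $8<q$. The corresponding Vandermonde columns are linearly independent over $\mathbb F_q$. All the entries therefore vanish, a contradiction. □

### 3.4. A family of induced cycles

Give every token $u$ a sequence of *positions* $p_1,\dots,p_{L-1}\in K$. We put $p_t=c(u)$, except at the indices $\tau,\dots,\tau+7$ of each site. At a site with parameter $d$, the value $p_{\tau+j}+d$ is read from row $c(u)+d$ of the following table.

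| $c(u)+d$ | $j=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | 1 | 2 | 3 | 0 | 1 | 1 | 0 |
| 1 | 1 | 2 | **0** | **1** | 2 | 0 | 0 | 1 |
| 2 | 2 | 2 | **0** | **1** | 2 | 2 | 2 | 2 |
| 3 | 3 | 3 | **0** | **1** | 3 | 3 | 3 | 3 |

A token of class different from $d$ may instead *dodge* at the site. This means that both bold entries of its row are replaced by the entry in column 1.

*Layer* $t$ is the set $G\times W\times\{y_t\}$. For $1<t<L$, we say that the token *occupies* the pairs $(t,p_{t-1})$ and $(t,p_t)$. The *shared pairs* of a site are
$$(\tau+2,d),\quad(\tau+3,d),\quad(\tau+3,d+1),\quad(\tau+4,d+1).$$
The following facts are read directly from the table.

- (T1) With or without dodging, no three consecutive positions have the form $p,p',p$ with $p'\ne p$.
- (T2) Without dodging, the four classes together occupy all pairs $(t,p)$ with $1<t<L$.
- (T3) Without dodging, all three classes other than $d$ occupy every shared pair. Dodging gives up exactly the shared pairs.
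- (T4) Class $d$ occupies neither $(\tau+2,d)$ nor $(\tau+4,d+1)$.

Define $R_u\subset\Omega$ layer by layer. For $1<t<L$, its part in layer $t$ is
$$\{g_{t-1}u,g_tu\}\times\psi^{-1}(\{p_{t-1},p_t\})\times\{y_t\}.$$
For $t\in\{1,L\}$, its part is $\{g_tu\}\times J\times\{y_t\}$, where $J$ is a fixed shortest path in $W$ between the two points of $\psi^{-1}(c(u))$.

**Lemma 4.** *Whichever tokens dodge, the sets $R_u$, $u\in I$, are pairwise disjoint, pairwise nonadjacent induced cycles. Each has at most $2L(1+9\delta)$ points.*

**Proof:** In a given layer, the $G$-component of a point of $R_u$ determines $u$. Indeed, either $g_{t-1}=g_t$, or the sets $g_{t-1}I$ and $g_tI$ are disjoint. So the sets $R_u$ are disjoint, and no step in $W$ joins two of them.

Consider a step in $G$ between points of $\bigcup_uR_u$ in layer $t$. By Lemma 2(1), $1<t<L$ and $\beta_{t-1}\ne\beta_t$. Then $y_t$ is an end of a window, where every token has $p_{t-1}=p_t=c(u)$. The two points have the same $W$-component, so their tokens have the same class. By Lemma 2(1) again, the step joins $g_{t-1}u$ to $g_tu$ for a single token $u$.

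Consider a step in $Y$ between points $(v,w,y)$ and $(v,w,y')$ of the union. Both $y$ and $y'$ are incident with the color $\alpha(v)$. By $(*)$, they are consecutive points $y_t,y_{t+1}$ and $\alpha(v)=\beta_t$. Both points therefore belong to $R_u$ with $u=g_t^{-1}v$. By (T1), $\psi(w)=p_t$. The latter also holds for $t=1$ and $t=L-1$, because only the position $c(u)$ is occupied in layers $2$ and $L-1$.

In a middle layer, at most one of $g_t$ and $p_t$ changes. Thus $R_u$ consists there of two nonadjacent points, or of two nonadjacent edges leading from $\{g_{t-1}u\}\times\psi^{-1}(p_{t-1})$ to $\{g_tu\}\times\psi^{-1}(p_t)$. The middle layers form two paths, and the end layers close them into one induced cycle.

Finally, $R_u$ has at most four points in any layer. It has exactly two, except possibly at the two ends of a window and in seven layers of a site. Hence $|R_u|\le2L(1+9/\ell)$. □

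For each $d\in K$, fix $w_d\in\psi^{-1}(d)$, with $w_0=000$. Let $w_d'$ be $w_d$ with its first coordinate flipped, so that $\psi(w_d')=d+1$.

At a site, write $g=g_\tau$. If $c(u)\ne d$ and $u$ does not dodge there, then $R_u$ contains the subpath
$$(gu,w_d,y_{\tau+2}),\quad(gu,w_d,y_{\tau+3}),\quad(gu,w'_d,y_{\tau+3}),\quad(gu,w'_d,y_{\tau+4}).$$
Its two ends are the *ports* of $u$ at the site, and its two middle points are the *gap*. By (2), $x^*$ is a port of $u^*$ at the root site, where no token will dodge.

### 3.5. Joining the cycles

Let $u\ne u^*$ be a token. Its distance from $u^*$ is at least two. Take two steps $u,v_1,v_2$ toward $u^*$, each in the first available coordinate. Note that $v_1\notin I$.

- If $v_2\in I$, put $\pi(u)=v_2$ and $C(u)=\{v_1\}$.
- Otherwise, let $\pi(u)$ be the lexicographically first token adjacent to $v_2$, and put $C(u)=\{v_1,v_2\}$.

The token $\pi(u)$ is closer to $u^*$ than $u$ is. Hence $\pi$ is the parent map of a tree on $I$ with root $u^*$ and depth at most $\Delta$. The path from $u$ through $C(u)$ to $\pi(u)$ is induced, because $G$ is bipartite and $I$ is independent.

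Give $u$ the type $(\sigma(u),d,\beta)$ defined as follows. The element $d$ is the least one different from $c(u)$ and $c(\pi(u))$. The color $\beta$ is the first element of $A_0$ such that
$$\beta\notin\Theta,\qquad\beta+\alpha(v)\notin\Theta\quad\text{for all }v\in C(u). \tag{6}$$
Such an element exists because $|A_0|>3|\Theta|$.

Say that a token is *affected by $u$* if it is adjacent to a point of $C(u)$. This includes $u$ and $\pi(u)$. Affected tokens lie within distance 3 of $u$, so Lemma 3 gives:

$(**)$ *If $u\neq u'$ have the same type, a token affected by $u$ and a token affected by $u'$ are at distance at least 3. The sets $C(u)$ and $C(u')$ are at distance at least 5.*

For every $u\ne u^*$, perform the following operations at the site of its type.

1. Let every token affected by $u$ dodge, except $u$, $\pi(u)$ and the tokens of class $d$.
2. Delete the gaps of $u$ and $\pi(u)$.
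3. Add the points $(gv,w_d,y_{\tau+2})$ and $(gv,w_d',y_{\tau+4})$ for $v\in C(u)$.

By $(**)$, these operations do not conflict. Also delete the gap of $u^*$ at the root site. Let $\Pi$ be the resulting subset of $\Omega$.

**Lemma 5.** *The set $\Pi$ is an induced path with one end at $x^*$.*

**Proof:** We find the neighbors in $\Pi$ of an added point $(gv,w_d,y_{\tau+2})$, where $v\in C(u)$. The argument for layer $\tau+4$ is the same.

A step in $W$ reaches no point of $\Pi$. Indeed, $v\notin I$, and all added points of this layer have $W$-component $w_d$.

A step in $Y$ within the site leads to layer $\tau+1$ or $\tau+3$. There all points of $\Pi$ have $G$-component in $gI$, which does not contain $gv$. Any other step in $Y$ leads to a layer outside all sites. There all $G$-components of points of $\Pi$ have $\alpha$-value in $\Theta$, whereas $\alpha(gv)=\beta+\alpha(v)\notin\Theta$ by (6).

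A step in $G$ leads to $(gv',w_d,y_{\tau+2})$ with $v'$ adjacent to $v$. Suppose that this point lies in $\Pi$. If $v'\notin I$, then $v'\in C(u)$ by $(**)$. If $v'\in I$, it is affected by $u$, and (T3) and (T4) force $v'\in\{u,\pi(u)\}$.

So the added points form exactly two paths joining the ports of $u$ to those of $\pi(u)$, with no further adjacencies.

For $u\neq u^*$, let $Q_u$ be $R_u$ without its gap at the site of its own type, extended at both ends by the points added for $u$. This is a path whose ends are adjacent to the two ports of $\pi(u)$. Let $Q_{u^*}$ be $R_{u^*}$ without its gap at the root site, which is a path starting at $x^*$.

By $(**)$, the deleted gaps of any one cycle lie at different sites. Start with $Q_{u^*}$ and treat parents before children. Replacing the appropriate gap of $\pi(u)$ by $Q_u$ turns a path into a path with the same ends. The final path is $\Pi$. Lemma 4 and the list of neighbors above show that it is induced. □

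**Lemma 6.** *The path $\Pi$ dominates $\Omega$.*

**Proof:** Write an arbitrary point as $x=(g_tv,w,y_t)$.

Suppose first that $v\in I$. Then $R_v$ contains an antipodal pair of the cube $\{g_tv\}\times W\times\{y_t\}$, and this pair dominates the cube. If a gap was deleted from the cube, the opposite edge remains. That edge dominates the six points outside the gap, and the two points of the gap are adjacent to the ports.

Now let $v\notin I$. By Lemma 2(2) and (T2), there is a token $u'$ adjacent to $v$ whose cycle contains $(g_tu',w,y_t)$ before any dodging or deletion. In the two end layers, take $u'$ of class $\psi(w)$. This point survives in $\Pi$ unless $(t,\psi(w))$ is a shared pair of a site.

Assume that it is a shared pair. By Lemma 2(2) and (T3), there are then at least three choices of $u'$. At the root site only one cycle is changed, so one of the three points survives. At any other site there are two cases.

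1. *The point $v$ lies in $C(u)$ for some $u$ of that type.* Then $v$ is adjacent to $u$ or $\pi(u)$, and we may take this token as $u'$. It does not dodge. So $(g_tu',w,y_t)$ survives unless it lies in the gap, that is, unless $t=\tau+3$ and $w\in\{w_d,w_d'\}$. In that event $x$ is adjacent to an added point.

2. *The point $v$ lies in no such $C(u)$.* By $(**)$, at most one $u$ of that type affects neighbors of $v$. Since $G$ is bipartite, $v$ has common neighbors with at most one point of $C(u)$, and it has at most two common neighbors with that point. Hence one of the three choices of $u'$ is unaffected at this site, and its point survives. □

**Theorem 7.** *Let $\Omega$ be a box with at least $\kappa(\varepsilon)$ binary coordinates, and let $x^*\in\Omega$. Then $\Omega$ has a dominating induced path $\Pi$ that starts at $x^*$ and satisfies*
$$|\Pi|\le(1+\varepsilon)\frac{|\Omega|}{n}.$$
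*Moreover, there are an integer $M$ and a map $r:\Pi\to\{0,\dots,M-1\}$ that increases strictly along $\Pi$. For fixed $\varepsilon$, the number $M$, membership in $\Pi$ and the value $r(x)$ are computable in time polynomial in $\Delta$.*

**Proof:** Lemmas 5 and 6 provide the path. Each $u\ne u^*$ adds at most four points and deletes four. Since $|\Omega|=8L|G|$, Lemma 4 gives
$$|\Pi|\le2L(1+9\delta)|I|=(1+9\delta)\frac{|I|}{4|G|}\,|\Omega|.$$
The bound follows from Lemma 2(3) and (1).

Orient each $Q_u$ as it is traversed in $\Pi$, and number its points from 0. It has fewer than $4L+4$ points. Let $x\in\Pi\cap Q_u$, and let $u^*=u_0,\dots,u_m=u$ be the path to $u$ in the tree. For $i<m$, let $j_i$ be the number in $Q_{u_i}$ of the first point of the gap replaced by $Q_{u_{i+1}}$. Let $j_m$ be the number of $x$ in $Q_u$.

None of the words $(j_0,\dots,j_m)$ is a prefix of another, and their lexicographic order is the order of $\Pi$. Pad each word on the right with zeros to length $\Delta+1$, and read it in base $4L+4$. This defines $r$, with $M=(4L+4)^{\Delta+1}$.

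It remains to bound the time. We have $n\le\Delta$ and $L\le2^kn^9(\Delta+1)$. Thus $T$, its colors, the sites and the maps $g_t$ can be tabulated in polynomial time. The objects $T_0$ and $\Lambda$ have bounded size. The path $Q_u$ and its deleted gaps are found by examining the $O(n^3)$ points within distance 3 of $u$.

A point $(v,w,y_t)$ can lie in $Q_u$ only if $u$ is within distance 2 of $g_t^{-1}v$. This decides membership in $\Pi$. The orientations and the digits of $r(x)$ are then obtained by processing the at most $\Delta+1$ tokens $u_0,\dots,u_m$ in order. □

Every dominating set of the $n$-cube has at least $2^n/(n+1)$ points, so we obtain the following.

**Corollary 8.** *The shortest dominating induced path of $\{0,1\}^n$ has $(1+o(1))2^n/n$ points.*

## 4. The discrete filled function and its properties

Let $\Pi=(x^{(0)},\dots,x^{(s)})$, with $x^{(0)}=x^*$, be the path of Theorem 7. Define the positive function
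$$U(x)=\begin{cases}M+3,&x=x^{(0)},\\ M+2,&x\in N(x^{(0)})\setminus\Pi,\\ M+1,&x\notin N(x^{(0)})\cup\Pi,\\ M-r(x),&x\in\Pi\setminus\{x^{(0)}\}.\end{cases}$$
Given $x^{(0)}$, it depends on neither $f$ nor $X$. Our filled function is
$$F(x;x^*)=\begin{cases}f(x)-f(x^*),&x\in S,\\ U(x),&x\in\Omega\setminus S.\end{cases} \tag{7}$$
Once $f(x^*)$ is stored, an evaluation needs one feasibility test, at most one value of $f$, and time polynomial in $\Delta$.

### 4.1. The function satisfies conditions (D1) and (D2′)

**Lemma 9.** *Under Assumptions 1 and 2, $x^*$ is the unique global maximizer of $F$. A point of $S$ is a local minimizer of $F$ if and only if it is a local minimizer of $f$. The only possible local minimizer of $F$ outside $S$ is $x^{(s)}$.*

**Proof:** We have $F\le U$, with equality outside $S$. This gives the first claim.

For $x\in S$, the inequality $F(y;x^*)<F(x;x^*)$ holds exactly when $y\in X$ and $f(y)<f(x)$. This gives the second claim.

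For the third, it suffices to show that every $x\ne x^{(s)}$ has a neighbor with a smaller value of $U$. If $x\in\Pi$, take its successor. If $U(x)=M+1$, take a neighbor on $\Pi$; such a neighbor exists and is not $x^{(0)}$. If $U(x)=M+2$, take any neighbor other than $x^{(0)}$; it lies outside $N(x^{(0)})$ because $\Omega$ is bipartite. □

### 4.2. The function satisfies condition (D3′)

**Theorem 10.** *Under Assumptions 1 and 2, the function (7) is a complete discrete filled function of $f$ at $x^*$. Algorithm 1, applied to $F$ from $x^*$, behaves as follows.*

1. *If $x^*$ is not a global minimizer, it enters $S$ within $(1+\varepsilon)|\Omega|/n$ steps. It then coincides with steepest descent of $f$ over $X$, and stops at a local minimizer $x^{**}$ with $f(x^{**})<f(x^*)$.*
2. *If $x^*$ is a global minimizer, it stops at $x^{(s)}$ after fewer than $(1+\varepsilon)|\Omega|/n$ steps.*

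*In particular, $x^*$ is a global minimizer if and only if the final value of $F$ is positive.*

**Proof:** Conditions (D1) and (D2′) follow from Lemma 9.

Suppose that the current point is $x^{(i)}$ and that $N(x^{(i)})\cap S=\emptyset$. Since $\Pi$ is induced, the only neighbors of $x^{(i)}$ on $\Pi$ are its predecessor and successor. All neighbors off $\Pi$ have value greater than $M$. So the algorithm moves to $x^{(i+1)}$ if $i<s$, and stops if $i=s$. This proves statement 2.

If $S\ne\emptyset$, domination gives a least $i$ with $N(x^{(i)})\cap S\ne\emptyset$. The algorithm reaches $x^{(i)}$ in $i$ steps. The function $F$ is negative exactly on $S$, so step $i+1\le|\Pi|$ enters $S$.

From a point of $S$, the improving neighbors for $F$ and for $f$ are the same, and both functions rank them in the same way. This proves statement 1 and (D3′). □

**Corollary 11.** *Let $X$ be a nonempty subset of any box $B\subset\mathbb Z^n$ whose sides have at least two points, and let $\kappa=\kappa(1)$. Identify $X$ with $X\times\{0\}$ in $\Omega=B\times\{0,1\}^\kappa$. Then Theorem 10 holds with the step bound $2^{\kappa+1}|B|/(n+\kappa)$.*

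**Proof:** The identification preserves the local minimizers of $f$. Apply Theorem 10 with $\varepsilon=1$ in dimension $n+\kappa$. □

### 4.3. Optimality of the number of steps

In this subsection $\Omega\supset X$ may be any finite set of integer points. Fix $x^*\in X$. A *pointwise rule* assigns to each $f$ a function on $\Omega$ that equals $\Phi(x,f(x),f(x^*))$ on $X$ and is independent of $f$ elsewhere. The map $\Phi$ may depend arbitrarily on $\Omega$, $X$ and $x^*$. Both (7) and the function of [15] with fixed parameters are of this form.

**Theorem 12.** *Suppose that $X\not\subset N(x^*)$ and that every point has at most $\nu$ neighbors in $\Omega$. Consider a pointwise rule for which Algorithm 1, started at $x^*$, enters $S$ whenever $x^*$ is a local but not a global minimizer. Then the sets $N(x)$ along its trajectory for $f\equiv0$ cover $X$. Moreover, for some $f$ the algorithm needs at least $|X|/(\nu+1)$ steps to enter $S$.*

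**Proof:** Let $z_0=x^*,z_1,\dots$ be the trajectory for $f\equiv0$. For $y\in X\setminus N(x^*)$, let $f_y$ equal $-1$ at $y$ and $0$ elsewhere. Then $x^*$ is a local minimizer of $f_y$, and $S=\{y\}$.

The trajectory for $f_y$ follows $z_0,z_1,\dots$ until the first $i$ with $y\in N(z_i)$. Such an $i$ must exist, so the sets $N(z_i)$ cover $X$.

Choose $y$ for which this first index $i$ is largest. Then $(i+1)(\nu+1)\ge|X|$, and reaching $y$ takes at least $i+1$ steps. □

For $X=\Omega=\{0,1\}^n$, Theorems 10 and 12 show that the best worst-case number of steps of a pointwise rule is
$$(1+o(1))\,\frac{2^n}{n}.$$
For any box $X=\Omega$ satisfying Assumption 2, the bound of Theorem 10 is within a factor $(1+\varepsilon)(2+1/n)$ of the optimum. For $X=B$, the bound of Corollary 11 is within an absolute factor.

**Example 1.** On $\{0,1\}^n$, run Algorithm 2 of [15] from its suggested initial points, the neighbors of $x^*$. Every step increases the distance from $x^*$. For $f\equiv0$, the algorithm therefore inspects $O(n^3)$ points for each value of $\rho$, and it behaves identically for $f_y$ unless $y$ is one of them. With a fixed number of values of $\rho$, it wrongly accepts $x^*$ for all but $O(n^3)$ choices of $y$. For $n\ge\kappa(\varepsilon)$, descent on (7) finds every $y$.

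**Example 2.** On general domains, the search must be allowed to leave $X$. Let
$$X=\{(i,0),(0,i):|i|\le2\},\qquad x^*=(-2,0).$$
This set is strictly pathwise connected in the sense of [15]. No path in $X$ starting at $x^*$ comes within distance one of both $(0,2)$ and $(0,-2)$. By Theorem 12, no pointwise rule with $\Omega=X$ satisfies (D3′) for all $f$.

## 5. Solution algorithm

The function $U$ need not be rebuilt after an improvement, so one traversal of $\Pi$ suffices for the whole problem.

**Algorithm 2** (Complete discrete filled function method)

1. Choose $x^{(0)}\in X$, and define $U$ from the path starting at $x^{(0)}$. Set $x:=x^{(0)}$.
2. Apply Algorithm 1 to $f$ over $X$ from $x^{(0)}$, and call the result $x^*$.
3. Apply Algorithm 1 from $x$ to the function (7), formed with the fixed $U$ and the current $x^*$.
4. If the descent does not enter $S$, return $x^*$. Otherwise, let $x$ be its last point before entering $S$, replace $x^*$ by its final point, and go to Step 3.

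**Theorem 13.** *Under Assumptions 1 and 2, Algorithm 2 returns a global minimizer of $(P)$. Over all executions of Step 3, fewer than $(1+\varepsilon)|\Omega|/n$ moves fail to improve on the best objective value visited so far.*

**Proof:** We claim that each execution of Step 3 starts at a point $x=x^{(i)}\notin S$ such that $N(x^{(j)})\cap S=\emptyset$ for all $j<i$. This holds initially, since $f(x^*)\le f(x^{(0)})$.

As in Theorem 10, the descent follows $\Pi$ until the current neighborhood meets $S$. Step 4 then strictly shrinks $S$ and resumes from that point of $\Pi$, so the claim persists. Since $X$ is finite, the algorithm terminates.

At termination, every $N(x^{(j)})$ is disjoint from $S$. Since $\Pi$ is dominating, $S=\emptyset$. Each move into or within $S$ improves the best value visited. All other moves advance along $\Pi$, and there are $s$ of them. □

## 6. Conclusions

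A single steepest descent on a discrete filled function can decide whether a local minimizer is global, and improve it if it is not. We have proved this on boxes with sufficiently many binary coordinates, and hence for every bounded integer problem after adding dummy variables. On the binary cube, the number of steps is asymptotically optimal among pointwise rules.

The result is theoretical. The worst-case cost is exponential, as it must be for arbitrary objectives, and both $\kappa(\varepsilon)$ and the degree of the polynomial evaluation time are large. We have not shown that the dummy variables can be avoided on boxes such as $\{0,1,2\}^n$, and we have not determined the optimal constant for nonbinary boxes.
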